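# Local Topology Inference of Robotic Formations by a Slow, Short-Range Observer: The Exact Exponent of the Worst-Case Inference Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outside robot that infers the topology of a formation is usually required to see a robot and its neighbors together. We determine the cost of dropping this requirement. The formation runs first-order linear control with a fixed directed topology, self-weights at least $\alpha$, an unknown constant input and Gaussian noises. The inference robot knows a group of bounded size that contains the in-neighbors of a target. Visibility is determined by nominal positions in the formation, and the inference robot needs $\tau$ control periods to shift its view across the group. For $1/2<\alpha<1$, we prove that the worst-case time to estimate the target's weights with root-mean-square error $\epsilon$ is

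$$\epsilon^{-2}\exp\Big\{\Big(2\pi\tan\frac{\pi(1-\alpha)}{2\alpha}+o(1)\Big)\tau\Big\},\qquad \tau\to\infty,$$

uniformly in small $\epsilon$. The upper bound reads one robot at a time and depends on neither the network size nor a spectral gap. It is attained passively if process noise excites the group and the group stays cohesive. It is also attained without process noise, by provoking bounded one-signed avoidance reactions of unknown size. The lower bound covers all adaptive motions and bounded excitations of visible robots. For $\alpha<1/2$ and $\tau\ge3$, some topologies can never be distinguished.

## I. Introduction

The interaction topology of a mobile robotic network (MRN) specifies which robots follow which. An outsider who learns it can predict the formation or single out influential robots. Conversely, the operator needs to know what equipment an outsider would require.

Li, He, Cai and Guan [1] posed this problem for an inference robot that moves with the formation. It has a limited observation range, does not know the formation input, and can disturb robots through their obstacle-avoidance rule. Their range-shrink strategy removes the influence of hidden robots by inferring only rows whose in-neighbors are all in view. It therefore needs an observation range at least as large as the interaction range.

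That condition can easily fail, for example when robots communicate by radio and are watched by a camera. Since the inference robot is mobile, it could instead visit the robots in turn. The difficulty is that the topology describes what happens in *one* control period. A slow observer reaches the next robot $\tau$ periods later, after the signal has spread through an arbitrary hidden network.

This paper determines when motion can replace observation range, and at what cost. Our contributions are the following.

- When all self-weights are at least $\alpha>1/2$, we show that any positive speed and any observation range give a mean-square error of order $1/T$. The constant does not depend on the hidden network. We treat a passive observer of a noisy, cohesive group, and an active observer that does not know the avoidance law.
- We find the exact exponential cost of slowness in the worst case. The inference time is $\epsilon^{-2}e^{(2M(\alpha)+o(1))\tau}$, where
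$$M(\alpha)=\pi\tan\frac{\pi(1-\alpha)}{2\alpha}.\tag{1}$$
The lower bound uses planar leader-follower formations of bounded degree and bounded interaction range.
- We prove that $1/2$ is the critical self-weight. Below it, some distinct topologies give every slow observer identically distributed data.

The exponent cannot be read off from the eigenvalues. No mode decays faster than $(2\alpha-1)^k$, which suggests a cost of $9^\tau$ when $\alpha=2/3$. The true cost is about $e^{2\pi\tau}\approx535^\tau$. The reason is that very weak feedback through hidden robots can cancel almost all of the response that remains when the observer arrives.

Section II reviews earlier work and Section III states the model. Section IV solves an extremal problem about long lags. Section V gives the estimators and the matching limits, and Section VI concludes. The longer proofs are in the Appendix.

## II. Related Work

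*Topology inference with hidden nodes.* The mobile observer, the use of a set containing all in-neighbors, and excitation by obstacle avoidance come from [1]. Related papers give finite-time rates under full noisy observation [2] and neighbor tests based on excitations [3]. Fixed observed subsets are studied in [4]–[6], and feedback that protects the topology is designed in [7]. In these works the observed nodes are read simultaneously.

*Non-simultaneous observations.* Randomly subsampled autoregressions are analyzed in [8]. Shotgun sampling of neurons [9] uses every pair at lags zero and one. Time lags can replace overlap between recordings in latent linear models [10], and [11] gives coverage conditions for identification from two lags. Our moment equations are extended Yule–Walker equations, a form of instrumental variables [12] known to give generic identifiability from mixed-frequency data [13]. What we add is their sharp worst-case conditioning when all short cross-lags are missing, and a proof that no other strategy has a better exponent. Exponential hardness in the state dimension, a different phenomenon, was shown in [14].

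*Approximation theory.* Our extremal problem concerns incomplete polynomials [15], [16] and is related to the ill-conditioning of analytic continuation [17]. We borrow the potential-theoretic viewpoint of these works. Here the main constraint is the size of the coefficients.

## III. Preliminaries and Problem Formulation

The robots are indexed by $\mathcal V=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the maximum or maximum row-sum norm, and $\mathbf e_j$ for a coordinate vector. As in [1], each spatial coordinate is treated separately.

### A. Formation Control

The states and their readings satisfy

$$z_{k+1}=Wz_k+u+\theta_k+u^e_k,\qquad \tilde z_k=z_k+\omega_k.\tag{2}$$

The initial state $z_0$ and the formation input $u$ are deterministic and unknown. The noises $\theta_k\sim N(0,Q)$ and $\omega_k\sim N(0,\sigma^2I)$, with $\sigma>0$, are all independent. The input $u^e_k$ is caused by the observer. The model of [1] has $Q=0$, while [2] and [3] include process noise.

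**Assumption 1.** $W$ is nonnegative and row-stochastic, with $w_{jj}\ge\alpha$ and $Q_{jj}\le1$ for all $j$. The initial velocity satisfies $\|(W-I)z_0+u\|_\infty\le S$.

We put $\beta=1-\alpha$. For the usual Laplacian controller, $\beta$ can be taken as the control period times the largest weighted in-degree.

### B. Observation and Mobility Constraints

Robot $j$ has a known nominal position $\mathbf p_j\in\mathbb R^2$ in the frame that moves with the formation. In this frame, the observer moves at most $v>0$ per step. At time $k$ it may read $\tilde z^j_k$ if it is within distance $R_f\ge0$ of $\mathbf p_j$. Using nominal positions for visibility is an idealization, intended for formations whose fluctuations are small relative to their spacing. The observer starts at a target robot $i$.

**Assumption 2.** A known set $\mathcal V_F$ contains $i$ and all its in-neighbors. It has $n_f\le\bar n$ robots, whose nominal positions have diameter at most $\ell$, where $\ell>2R_f$.

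For example, $\mathcal V_F$ can consist of all robots whose distance from $i$ is below a known bound on the interaction range. The index $F$ denotes restriction to $\mathcal V_F$. The *crossing time* is

$$\tau=\lceil(\ell-2R_f)/v\rceil .$$

We consider two scenarios.

- **Passive.** Here $u^e\equiv0$ and $Q_{FF}\succeq qI$ for some $q\in(0,1]$. The group is cohesive: $\mathbb E(z^j_k-z^i_k)^2\le S^2$ for all $j\in\mathcal V_F$ and all $k$.
- **Active.** The observer may choose to provoke visible robots. A provoked robot receives an input in $[\underline u,\bar u]$, with $\underline u>0$, through an unknown law that may depend on the entire past. Other robots receive none. Neither process noise nor cohesion is required.

### C. Problem of Interest

The goal is to estimate $w=(w_{ij})_{j\in\mathcal V_F}$. A strategy may be adaptive and randomized, and may leave $\mathcal V_F$. It may use the nominal positions and the class constants $\alpha,\bar n,\ell,R_f,S,q,\sigma,\underline u,\bar u$.

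**Definition 1 (Inference time).** In either scenario, $T^*(\epsilon,v)$ is the least $T$ for which some strategy, using readings up to time $T$, achieves $\mathbb E\|\hat w-w\|^2\le\epsilon^2$ on every admissible formation of every size.

Positive constants $C,c$ may depend on the class constants and on auxiliary parameters such as $\lambda,\eta,L$. They never depend on $n,W,v,T$ or $\epsilon$.

## IV. Recovering Short Lags from Long Lags

A slow observer has access to $W^k$ only for $k\ge\tau$. We therefore ask how large the coefficients must be in an approximation $\sum_{k\ge\tau}c_kW^k\approx I$ that is valid for all admissible $W$. Throughout this section, $1/2<\alpha<1$.

Let $\|f\|_\alpha$ be the sum of the absolute Taylor coefficients of $x\mapsto f(\alpha+\beta x)$ at $0$. This norm is submultiplicative, and $\|\zeta^k\|_\alpha=1$.

**Lemma 1.** Every polynomial $f$ satisfies $\|f(W)\|_\infty\le\|f\|_\alpha$. Moreover, $\|(I-W)^3W^k\|_\infty\le C(k+1)^{-3/2}$.

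*Proof.* The first claim holds because $(W-\alpha I)/\beta$ is row-stochastic. By unimodality of the binomial distribution,

$$\|(1-\zeta)\zeta^k\|_\alpha=2\beta\max_l\tbinom kl\alpha^{k-l}\beta^l\le C(k+1)^{-1/2}.$$

Split $k$ into three nearly equal parts to obtain the second claim. ∎

**Lemma 2 (Extrapolation).** Let $\lambda>M(\alpha)$ and $\eta>0$. There is an integer $C_0$ such that, for every $\tau\ge1$, some real polynomial $p=\sum_{k=\tau}^{C_0\tau}c_k\zeta^k$ satisfies

$$\sum_k|c_k|\le C_0e^{\lambda\tau},\qquad 1-p=(1-\zeta)^3h,\qquad\|h\|_\alpha\le\eta,$$

where $h$ is a polynomial.

*Proof.* See Appendix B. ∎

The triple zero at $\zeta=1$ will remove the need for a spectral gap. The next lemma is the converse, in the form needed to construct formations.

**Lemma 3 (Cancellation).** Let $0<\lambda<M(\alpha)$. There are $\gamma\in[\beta/2,\beta)$ and $\mu\in(0,1)$ with the following property. For every integer $L\ge1$, every $\eta>0$ and all sufficiently large $\tau$, there is a real sequence $(g_l)_{l\in\mathbb Z}$ such that

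$$g_0=1,\qquad g_l=0\ \text{ for all other } l\le2L,\qquad\sum_{l\ge1}|g_l|\mu^{-l}\le\eta,$$

and, with $\rho=\alpha+\gamma<1$,

$$\Big|\sum_{l=0}^k\binom kl\alpha^{k-l}\gamma^lg_{l-j}\Big|\le Ce^{-\lambda\tau}\rho^k\qquad(k\ge\tau,\ |j|\le2L).\tag{3}$$

*Proof.* See Appendix C. ∎

## V. Estimator Design and Performance Analysis

### A. Local Topology Inference from Long Lags

Let $K=C_0\tau$ and $\tau_0=\lceil\ell/v\rceil\le C\tau$. For $l,j\in\mathcal V_F$, the *departure point* is the point of the segment $[\mathbf p_l,\mathbf p_j]$ at distance $\min\{R_f,\|\mathbf p_l-\mathbf p_j\|\}$ from $\mathbf p_l$. From there the observer sees $l$, and it can see $j$ within $\tau$ steps.

In each scenario we form $n_f\times n_f$ matrices $\hat\Gamma_\tau,\dots,\hat\Gamma_{K+1}$ and solve the same convex problem.

- **Long-lag estimator:**
$$\hat w\in\arg\min_{a\ge0,\ \mathbf 1^{\mathsf T}a=1}\mathcal J(a),\qquad\mathcal J(a)=\sum_{k=\tau}^K\|\mathbf e_i^{\mathsf T}\hat\Gamma_{k+1}-a^{\mathsf T}\hat\Gamma_k\|^2.\tag{4}$$

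The polynomial of Lemma 2 appears only in the analysis.

### B. Convergence under Passive Observation

The observer performs as many rounds $r=1,\dots,N$ as fit in time $T$.

- *Step 1.* Draw $l_r,j_r$ independently and uniformly from $\mathcal V_F$. At time $t_r-\tau_0$, read the target and call the reading $y_r$.
- *Step 2.* Move to the departure point of $(l_r,j_r)$ and read $l_r$ at time $t_r$.
- *Step 3.* Move toward $j_r$ and read it at times $t_r+k$, $\tau\le k\le K+1$. Return to the target in $\tau_0$ steps.

For vector sequences, let $\langle A,B\rangle=N^{-1}\sum_r(A_r-\bar A)(B_r-\bar B)^{\mathsf T}$, where a bar denotes the average over rounds. Set

$$\check X_r(0)=n_f(\tilde z^{l_r}_{t_r}-y_r)\mathbf e_{l_r},\qquad\check X_r(k)=n_f(\tilde z^{j_r}_{t_r+k}-y_r)\mathbf e_{j_r},\qquad\hat\Gamma_k=\langle\check X(k),\check X(0)\rangle.$$

**Theorem 1 (Passive convergence).** Let $1/2<\alpha<1$ and $\lambda>M(\alpha)$. In the passive scenario there are constants $C_0,C$ such that, for all $v>0$ and $T\ge1$,

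$$\mathbb E\|\hat w-w\|^2\le Ce^{2\lambda\tau}/T.\tag{5}$$

*Proof.* See Appendix D. ∎

### C. Convergence under Active Excitation

For each ordered pair $(l,j)\in\mathcal V_F^2$, the observer performs $N$ rounds, with $N$ as large as time permits.

- *Step 1.* Visit $j$ and read it at three consecutive times.
- *Step 2.* Move to the departure point and read $l$ at times $t_r-3,\dots,t_r$. At time $t_r-1$, draw a fair sign $\xi_r$ and provoke $l$ if and only if $\xi_r=1$.
- *Step 3.* Move toward $j$ and read it at times $t_r+k$, $\tau\le k\le K+1$.

Let $Y_r(k)$ be $\tilde z^j_{t_r+k}$ minus its quadratic extrapolation from the readings of Step 1. Let $Y_r$ be $\tilde z^l_{t_r}$ minus its quadratic extrapolation from the three preceding readings. Define

$$(\hat\Gamma_k)_{jl}=\frac{\sum_r\xi_rY_r(k)}{\sum_r\xi_rY_r},$$

clipped to $[0,1]$ and set to $0$ if the denominator vanishes. This instrumental-variable ratio cancels the unknown avoidance gain.

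**Theorem 2 (Active convergence).** Let $1/2<\alpha<1$ and $\lambda>M(\alpha)$. In the active scenario, (5) holds for suitable $C_0,C$ and all $v>0$, $T\ge1$.

*Proof.* See Appendix E. ∎

### D. Limits of Arbitrary Strategies

In this subsection, $\bar n\ge6$ and $S\ge S_0$, where $S_0$ depends only on $\alpha$ and $\ell$. Theorems 3 and 4 hold in both scenarios, and in the active one they hold already with $Q=0$. They remain true if the observer can apply any known inputs in $[-\bar u,\bar u]$ to the visible robots.

**Theorem 3 (Lower bound).** Let $1/2<\alpha<1$ and $0<\lambda<M(\alpha)$. For all sufficiently large $\tau$ and all $0<\epsilon<\beta/10$,

$$T^*(\epsilon,v)\ge\epsilon^{-2}e^{2\lambda\tau}.$$

The bound is witnessed by two formations of $O(\tau^2)$ robots. Each is rooted at a leader, has in-degrees at most $10$, and has links of length at most $2\ell$.

*Proof.* See Appendix F. ∎

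**Theorem 4 (Non-identifiability).** Let $0\le\alpha<1/2$ and $\tau\ge3$. There are two four-robot formations in which the target has different in-neighbors, but every strategy receives identically distributed data. Moreover, $T^*(\epsilon,v)=\infty$ for $\epsilon<(1-2\alpha)/\sqrt2$.

*Proof.* See Appendix G. ∎

Together these give the main result.

**Theorem 5 (Exact exponent).** Let $\bar n\ge6$ and $S\ge S_0$. In both scenarios:

1. If $1/2<\alpha<1$, then, uniformly over $0<\epsilon<\beta/10$,
$$\lim_{v\to0}\frac{\log\big(\epsilon^2T^*(\epsilon,v)\big)}{\tau}=2\pi\tan\frac{\pi(1-\alpha)}{2\alpha}.$$
2. If $\alpha=1/2$ and $0<\epsilon<1/20$, this limit is $+\infty$.
3. If $\alpha<1/2$, $\tau\ge3$ and $\epsilon<(1-2\alpha)/\sqrt2$, then $T^*(\epsilon,v)=\infty$.

*Proof.* For part 1, let $\lambda\downarrow M(\alpha)$ in Theorems 1 and 2, and $\lambda\uparrow M(\alpha)$ in Theorem 3. For part 2, the class with $\alpha=1/2$ contains the class with any $\alpha'>1/2$. As $\alpha'\downarrow1/2$ we have $M(\alpha')\to\infty$, while the value $S_0^2=\ell^2+16/(1-\alpha')$ from Appendix F stays bounded. Part 3 is Theorem 4. ∎

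### E. Extensions and Discussions

**Remark 1 (Recovering the links).** Suppose the nonzero weights are at least $\underline w$. Thresholding $\hat w$ at $\underline w/2$ recovers the in-neighbors with error probability at most $4Ce^{2\lambda\tau}/(T\underline w^2)$, by (5) and Markov's inequality.

**Remark 2 (Physical units).** Let $\beta=\varepsilon_Td_{\max}$, where $\varepsilon_T$ is the control period and $d_{\max}$ bounds the weighted in-degree. For small $\beta$, we have $2M(\alpha)\tau=\pi^2d_{\max}(\varepsilon_T\tau)(1+O(\beta))$. The leading exponent is thus $\pi^2$ times the controller gain times the crossing time in seconds.

**Remark 3 (Scope).** The lower bound is a worst-case statement. Its formations have tuned weights and contain clusters of nearby robots, and a typical formation may be much easier to infer. The rate stated in [1] concerns an initial transient under simultaneous observation. It is not comparable with (5) and is not used here.

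## VI. Conclusion

In the model studied here, motion at any positive speed can replace observation range when the self-weights are at least $\alpha>1/2$. The worst-case price is the factor $e^{(2M(\alpha)+o(1))\tau}$, and bounded excitation cannot lower the exponent. For $\alpha<1/2$, motion can fail completely. We have not determined the growth, or the finiteness, of the inference time at $\alpha=1/2$. Other open cases are undirected formations and visibility governed by the fluctuating positions.

## Appendix

### A. An Auxiliary Function

Fix $a\in(1/2,1)$ and $R,\lambda>0$. Put $b=a/(1-a)>1$ and $\kappa=\pi/(2b)$. The map

$$s=x+\mathrm iy=\frac{R+\zeta}{R-\zeta}$$

sends $\{|\zeta|<R\}$ onto $\{x>0\}$ and $\zeta=0$ to $s=1$. It sends the disc $\{|\zeta-Ra|<R(1-a)\}$ onto $\{x>b\}$. Define

$$\Phi(s)=e^{\lambda(1-s/b)}\,\frac{\sin\kappa(s-1)}{\sin\kappa(s+1)},$$

so that

$$\log|\Phi|=\lambda\Big(1-\frac xb\Big)+\frac12\log\frac{\sin^2\kappa(x-1)+\sinh^2\kappa y}{\sin^2\kappa(x+1)+\sinh^2\kappa y}.$$

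On the strip $0\le x\le b$, the function $\Phi$ is holomorphic and $|\Phi|\le e^\lambda$. It has one simple zero there, at $s=1$, and is bounded away from zero outside any neighborhood of that point. Its modulus is $e^\lambda$ on $x=0$ and $1$ on $x=b$. Since $M(a)=\pi\tan\kappa$,

$$\partial_x\log|\Phi|\,\Big|_{x=b}=-\frac\lambda b+\frac{\kappa\sin2\kappa}{\cos^2\kappa+\sinh^2\kappa y}\le\frac{M(a)-\lambda}{b},\tag{6}$$

with equality at $y=0$. This derivative is uniformly continuous near the line $x=b$. The sign of (6) at $y=0$ is what separates Lemmas 2 and 3.

### B. Proof of Lemma 2

We use Hörmander's theorem [18, Thm. 4.4.2] in the following form. If $\varphi$ is subharmonic on a plane domain and $\int|f|^2e^{-\varphi}<\infty$, then $\bar\partial V=f$ has a solution with

$$\int|V|^2e^{-\varphi}(1+|s|^2)^{-2}\le\int|f|^2e^{-\varphi}.$$

*Part 1: A holomorphic approximant.* Choose $a\in(1/2,\alpha)$ with $M(a)<\lambda$, and $R>1$ with $R(2a-1)<2\alpha-1$. The closed disc $D=\{|\zeta-\alpha|\le\beta\}$ then maps to a compact subset of $\{x>b\}$. By (6), there is $\delta>0$ with $b-2\delta>1$ and $\partial_x\log|\Phi|\le-c$ on $|x-b|\le2\delta$.

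Let $U=\log|\Phi|$ for $0<x<b$, and $U=0$ for $x\ge b$. Near the line $x=b$ we have $U=\max\{\log|\Phi|,0\}$, so $U$ is subharmonic on $\{x>0\}$. Also $U\le\lambda$ everywhere, and $U\ge c$ on $b-2\delta\le x\le b-\delta$.

Take a smooth function $\chi(x)$ equal to $0$ for $x\le b-2\delta$ and to $1$ for $x\ge b-\delta$. Apply the theorem with $\varphi=2\tau U$ and $f=\bar\partial\chi/(s+1)$. This gives

$$\int_{x>0}|V|^2e^{-2\tau U}(1+|s|^2)^{-2}\le Ce^{-2c\tau}.\tag{7}$$

The function $G=\chi-(s+1)V$ is holomorphic. Near $s=1$, the weight in (7) is comparable to $|s-1|^{-2\tau}$, so $G$ vanishes there to order at least $\tau$. By (7) and the mean-value inequality, $|G|\le Ce^{\lambda\tau}$ on each compact subset of $\{x>0\}$. Likewise, $|G-1|\le Ce^{-c\tau}$ on each compact subset of $\{x>b\}$.

*Part 2: Truncation.* Write $G=\sum_{k\ge\tau}G_k\zeta^k$ and fix $R_1\in(1,R)$. Cauchy's estimates on $|\zeta|=R_1$, and on a circle slightly larger than $\partial D$, give

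$$|G_k|\le Ce^{\lambda\tau}R_1^{-k},\qquad\|1-G\|_\alpha\le Ce^{-c\tau}.$$

Let $p_0=\sum_{k=\tau}^{C_1\tau}(\operatorname{Re}G_k)\zeta^k$, with $C_1\ge3$ a large integer. Since $\|\zeta^k\|_\alpha=1$, we still have $\|1-p_0\|_\alpha\le Ce^{-c\tau}$.

*Part 3: The triple zero.* For $j\le2$, the $j$-th derivative of $1-p_0$ at $1$ is $O(\tau^je^{-c\tau})$. Let $p_1$ be the quadratic Taylor polynomial of $\zeta^{-\tau}(1-p_0)$ at $1$. Its coefficients are $O(\tau^2e^{-c\tau})$. Then $p=p_0+\zeta^\tau p_1$ satisfies $1-p=(1-\zeta)^3h$ for a polynomial $h$.

In the variable $(\zeta-\alpha)/\beta$, exact division by $1-\zeta$ replaces the coefficients by their partial sums divided by $\beta$. Each division therefore multiplies the norm by at most $C\tau$. Hence $\|h\|_\alpha\le C\tau^5e^{-c\tau}\le\eta$ for all $\tau\ge\tau_*$, where $\tau_*$ is a constant. For $\tau<\tau_*$, use the polynomial for $\tau_*$ and enlarge $C_0$. ∎

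### C. Proof of Lemma 3

Choose $\gamma$ close to $\beta$ and $\mu$ close to $1$, so that $R=\alpha+\gamma\mu^2$ and $a=\alpha/R$ satisfy $\lambda<M(a)$. With the notation of Appendix A, the disc $D_0=\{|\zeta-\alpha|<\gamma\mu^2\}$ corresponds to $\{x>b\}$. For a real polynomial $p=\sum_{k\ge\tau}c_k\zeta^k$, write $p(\alpha+\gamma t)=\sum_l\hat p_lt^l$.

*Part 1: Small coefficients force small values.* Suppose that $|p|\le e^{\lambda\tau}$ on $|\zeta|\le R$ and $|p|\le1$ on $D_0$. Then $p/\Phi^\tau$ is bounded and holomorphic on the strip, with modulus at most $1$ on both edges. By the Phragmén–Lindelöf principle, $|p|\le|\Phi|^\tau$ on the strip.

The derivative (6) is now positive at $s=b$. Hence $|\Phi|<1$ on the open left half of a small disc $B$ centered at $b$. It follows that $|p|\le1$ on the domain $B\cup\{x>b\}$, and $|p|\le e^{-c\tau}$ on a fixed closed disc inside it. By the two-constants theorem [19], $|p|\le e^{-c'\tau}$ on any fixed compact subset of this domain, with $c'>0$ depending on the subset. Cauchy's estimates at $\zeta=\alpha$ give

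$$\mathcal H(p):=\sum_{l\le4L}|\hat p_l|\le Ce^{-c\tau}.\tag{8}$$

*Part 2: Duality.* For a general $p$ of the above form, let

$$\mathcal N(p)=e^{-\lambda\tau}\sum_k|c_k|R^k+\sum_{l>4L}|\hat p_l|\mu^{2l}.$$

Then $|p|\le e^{\lambda\tau}\mathcal N$ on $|\zeta|\le R$, and $|p|\le\mathcal H+\mathcal N$ on $D_0$. By (8) and scaling, $\mathcal H\le Ce^{-c\tau}(\mathcal H+\mathcal N)$. For large $\tau$ this yields $|\hat p_{2L}|\le Ce^{-c\tau}\mathcal N(p)$.

The norm $\mathcal N$ is a weighted $\ell^1$ norm of the pair of sequences $((c_k)_{k\ge\tau},(\hat p_l)_{l>4L})$. By the Hahn–Banach theorem, there are real numbers $d_k,n_l$ such that, for all $p$,

$$\hat p_{2L}+\sum_{l>4L}n_l\hat p_l=\sum_{k\ge\tau}d_kc_k,\qquad|n_l|\le Ce^{-c\tau}\mu^{2l},\qquad|d_k|\le Ce^{-\lambda\tau}R^k.$$

Set $g_l=n_{l+2L}$ for $l>2L$, with the other values as in the statement. Then $\sum_{l\ge1}|g_l|\mu^{-l}\le Ce^{-c\tau}\le\eta$ for large $\tau$.

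Let $B_k(j)$ be the sum in (3). Taking $p=\zeta^k$ gives $B_k(2L)=d_k$, and $R\le\rho$. This proves (3) for $j=2L$. Pascal's rule gives $\gamma B_k(j-1)=B_{k+1}(j)-\alpha B_k(j)$, which extends the bound down to $j=-2L$. ∎

### D. Proof of Theorem 1

Fix $\lambda'\in(M(\alpha),\lambda)$. Take $p,h,C_0$ from Lemma 2 with $\lambda'$ and a value $\eta\le1$ chosen below. Put $\Lambda=\sum_k|c_k|$. Since $\sum_kc_k=1$, we have $\Lambda\ge1$. If no round fits in time $T$, any point of the simplex satisfies (5). Otherwise $N\ge cT/\tau$.

*Part 1: A deterministic reduction.* Suppose that matrices $\Gamma_k$ satisfy

$$\mathbb E\|\hat\Gamma_k-\Gamma_k\|^2\le\delta,\qquad\mathbb E\|\mathbf e_i^{\mathsf T}\Gamma_{k+1}-w^{\mathsf T}\Gamma_k\|^2\le\delta\tag{9}$$

for all lags used in (4). Suppose also that, outside an event of probability $\delta'$,

$$\Big\|a^{\mathsf T}\sum_kc_k\Gamma_k\Big\|\ge c\|a\|\quad\text{for all }a.\tag{10}$$

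Take $a=\hat w-w$, so that $\|a\|\le\sqrt2$. Optimality in (4) gives $\|a^{\mathsf T}\hat\Gamma_k\|\le2\sqrt{\mathcal J(w)}$, and (9) gives $\mathbb E\mathcal J(w)\le CK\delta$. When (10) holds,

$$c\|a\|\le\Lambda\Big(2\sqrt{\mathcal J(w)}+\sqrt2\max_k\|\hat\Gamma_k-\Gamma_k\|\Big).$$

Therefore

$$\mathbb E\|\hat w-w\|^2\le C(\Lambda^2K\delta+\delta').\tag{11}$$

*Part 2: Proof of (9).* Define the full, partly unobserved vectors $X_r(k)=\tilde z^F_{t_r+k}-y_r\mathbf 1$, and let $\Gamma_k=\langle X(k),X(0)\rangle$.

Assumption 1 and cohesion at time $0$ give $|u^i|\le2S$. Thus the increments

$$z^i_{t+1}-z^i_t=\sum_jw_{ij}(z^j_t-z^i_t)+u^i+\theta^i_t$$

are bounded in $L^2$. By cohesion and Gaussianity, $X_r(k)$ has $L^4$ norm at most $C\tau$.

Condition on all the noises. Then $\check X_r(k)$, $\check X_r(0)$ and $\check X_r(k)\check X_r(0)^{\mathsf T}$ are independent across rounds, with means $X_r(k)$, $X_r(0)$ and $X_r(k)X_r(0)^{\mathsf T}$. The averages of the first two deviate from their conditional means by $O(\tau/\sqrt N)$ in $L^4$. The average of the third deviates by $O(\tau^2/\sqrt N)$ in $L^2$. This gives the first bound in (9) with $\delta=C\tau^4/N$.

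We use the following fact several times. Suppose each $A_r$ is centered and independent of $(A_1,\dots,A_{r-1},B_1,\dots,B_r)$. Then

$$\|\langle A,B\rangle\|_{L^2}\le CN^{-1/2}\max_r\|A_r\|_{L^4}\max_r\|B_r\|_{L^4}.\tag{12}$$

Indeed, the terms $A_rB_r^{\mathsf T}$ are orthogonal, and $\|\bar A\|_{L^4}\le CN^{-1/2}\max_r\|A_r\|_{L^4}$.

By Assumption 2 and $w^{\mathsf T}\mathbf 1=1$,

$$X^i_r(k+1)-w^{\mathsf T}X_r(k)=u^i+\theta^i_{t_r+k}+\omega^i_{t_r+k+1}-w^{\mathsf T}\omega^F_{t_r+k}.$$

Centering removes $u^i$. Since $k\ge1$, (12) applies to the remaining noise and gives the second bound in (9).

*Part 3: Proof of (10).* Let $\nu_t=(W-I)z_t+u$. Then $\nu_{t+1}=W\nu_t+(W-I)\theta_t$, and

$$z_{t+k}=z_t+\sum_{l<k}W^l\nu_t+\sum_{l<k}W^{k-1-l}\theta_{t+l}.$$

We have $\sum_kc_k\sum_{l<k}\zeta^l=(1-p)/(1-\zeta)=(1-\zeta)^2h$. Consequently,

$$\sum_kc_kX_r(k)=Z_r+\psi_r+\chi_r,\qquad Z_r=z^F_{t_r}-y_r\mathbf 1,\qquad\psi_r=[h(W)(I-W)^2\nu_{t_r}]^F.$$

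Here $\chi_r$ collects the later noises of round $r$. It is centered, is independent of all states and readings up to time $t_r$, and has $L^4$ norm at most $C\Lambda\tau$.

By the recursion for $\nu_t$ and Lemma 1, each coordinate of $\psi_r$ has the form

$$m_r+\sum_{l<t_r}a_l^{\mathsf T}\theta_{t_r-1-l},\qquad|m_r|\le C\eta,\qquad\sum_l\|a_l\|_1\le C\eta,$$

with $C$ independent of $\eta$. All entries of $Q$ are at most $1$ in modulus. Hence the covariance matrix of this Gaussian sequence in $r$ has norm at most $C\eta^2$. It follows that $\Psi=N^{-1}\sum_r\|\psi_r\|^2$ has mean at most $C\eta^2$ and variance at most $C/N$. Choose $\eta$ so that $\mathbb E\Psi\le q/16$.

Write $\omega'_r=\omega^F_{t_r}$ and $\theta'_r=\theta^F_{t_r-1}$. Since $X_r(0)=Z_r+\omega'_r$,

$$\sum_kc_k\Gamma_k=\langle Z,Z\rangle+\langle\psi,Z\rangle+E_1,\qquad\langle Z,Z\rangle\succeq Q_{FF}+E_2,$$

where

$$E_1=\langle Z+\psi,\omega'\rangle+\langle\chi,X(0)\rangle,$$

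$$E_2=\langle\theta',\theta'\rangle-Q_{FF}+\langle\theta',Z-\theta'\rangle+\langle Z-\theta',\theta'\rangle.$$

By (12), both errors have $L^2$ norm at most $C\Lambda\tau^2/\sqrt N$. By Chebyshev's inequality, outside an event of probability $\delta'=C\Lambda^2\tau^4/N$,

$$\|E_1\|\le q/8,\qquad\|E_2\|\le q/2,\qquad\Psi\le q/8.$$

In that case, for a unit vector $a$, the number $V=a^{\mathsf T}\langle Z,Z\rangle a$ is at least $q/2$. By Cauchy–Schwarz, $|a^{\mathsf T}\langle\psi,Z\rangle a|\le\sqrt{qV/8}\le V/2$. Thus $a^{\mathsf T}(\sum_kc_k\Gamma_k)a\ge q/8$, which proves (10).

Now (11) gives the bound $C\tau^6e^{2\lambda'\tau}/T\le Ce^{2\lambda\tau}/T$. ∎

### E. Proof of Theorem 2

Use Lemma 2 with $\lambda'\in(M(\alpha),\lambda)$ and $\eta=1/(2\sqrt{\bar n})$. Set $\Gamma_k=(W^k)_{FF}$. Assumption 2 gives $\mathbf e_i^{\mathsf T}\Gamma_{k+1}=w^{\mathsf T}\Gamma_k$.

Since $\|I-W\|_\infty\le2\beta\le1$, we have $\|I-p(W)\|_\infty\le\eta$. Hence $\|I-\sum_kc_k\Gamma_k\|\le1/2$, and (10) always holds. It remains to bound $\hat\Gamma_k-\Gamma_k$.

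Let $\vartheta_t=\theta_t+u^e_t$, whose coordinates are bounded in $L^2$, and let $\nabla$ be the forward difference in time. With $\nu_t$ as above,

$$\nu_t=W^t\nu_0+\sum_{l<t}W^l(W-I)\vartheta_{t-1-l},$$

$$\nabla^3z_t=(W-I)^2(\nu_t+\vartheta_t)+(W-I)\nabla\vartheta_t+\nabla^2\vartheta_t.$$

By Lemma 1 and Minkowski's inequality, every coordinate of $\nabla^3z_t$ is bounded in $L^2$, whatever the bounded excitations are. Quadratic extrapolation over $O(\tau)$ steps therefore has $L^2$ error $O(\tau^3)$.

Fix $(l,j)$. Let $U_r$ be the input actually applied in round $r$, which is zero when $\xi_r=-1$. Let $Y^0_r$ and $Y^0_r(k)$ be the values obtained when that one input is omitted. By linearity,

$$Y_r=Y^0_r+U_r,\qquad Y_r(k)=Y^0_r(k)+(W^k)_{jl}U_r.$$

The sign $\xi_r$ is independent of $Y^0_r$, $Y^0_r(k)$ and the earlier rounds, taken jointly. Hence the averages of $\xi_rY^0_r$ and $\xi_rY^0_r(k)$ are $O(\tau^3/\sqrt N)$ in $L^2$.

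Also $\xi_rU_r\ge\underline u\,\mathbf 1\{\xi_r=1\}$. So $N^{-1}\sum_r\xi_rY_r\ge\underline u/4$, except with probability $C\tau^6/N$. The inputs cancel in $\sum_r\xi_r\big(Y_r(k)-(W^k)_{jl}Y_r\big)$. Together with the clipping, this gives (9) with $\delta=C\tau^6/N$. Inequality (11) completes the proof. ∎

### F. Proof of Theorem 3

*Part 1: What a strategy can distinguish.* Our formations have $u=(I-W)z_0$, where $z_0$ lists the first coordinates of the nominal positions. Stack all potential readings $\tilde z^j_k-z^j_0$, $0\le k\le T$, into a vector

$$y=Y+\mathcal Gu^e,\qquad Y\sim N(0,\Sigma),\qquad\Sigma\succeq\sigma^2I.$$

Here $\mathcal G_{(j,k),(l,k')}=(W^{k-k'-1})_{jl}$ for $k>k'$, and the other entries are zero. Call an entry $((j,k),(l,k'))$ *visible* if

$$\|\mathbf p_j-\mathbf p_l\|\le2R_f+v|k-k'|.$$

Consider two such models $(\Sigma,\mathcal G)$ and $(\Sigma',\mathcal G')$ with the same positions. Suppose the visible parts of $\Sigma-\Sigma'$ and $\mathcal G-\mathcal G'$ have absolute row and column sums at most $\Delta$. We claim that, for every strategy with known inputs bounded by $\bar u$, the laws of the data satisfy

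$$\mathrm{TV}\le C\Delta\sqrt{n(T+1)}.\tag{13}$$

Condition on the strategy's own randomness. We may assume $\Delta\le\sigma^2/2$. Let $(\tilde\Sigma,\tilde{\mathcal G})$ have the primed values on the visible entries and the unprimed values elsewhere. Then $\|\tilde\Sigma-\Sigma\|\le\Delta$, so $\tilde\Sigma$ is positive definite.

A data record determines the set $\mathcal S$ of robot-time pairs that were seen. It also determines the inputs, which are supported on $\mathcal S$. By causality, the density of the record is that of $N(\mathcal G_{\mathcal{SS}}u^e_{\mathcal S},\Sigma_{\mathcal{SS}})$ evaluated at $y_{\mathcal S}$. The speed limit makes every entry of $\mathcal S\times\mathcal S$ visible. Thus the hybrid model and the primed model give the same law of the data.

Now compare the hybrid with the unprimed model in two steps.

- Replacing $\tilde\Sigma$ by $\Sigma$ changes only the law of $Y$. The Kullback–Leibler divergence is at most $\|\tilde\Sigma-\Sigma\|_{\mathrm{Fro}}^2/(2\sigma^4)\le n(T+1)\Delta^2/(2\sigma^4)$.
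- To replace $\tilde{\mathcal G}$ by $\mathcal G$, write $\Sigma=\mathcal L\mathcal L^{\mathsf T}$ with $\mathcal L$ lower triangular in time. The white innovations are shifted by the predictable vector $\mathcal L^{-1}(\tilde{\mathcal G}-\mathcal G)u^e$. The divergence is half its expected squared norm, which is at most $n(T+1)\bar u^2\Delta^2/(2\sigma^2)$.

Pinsker's inequality and data processing [20] give (13). The active scenario is covered by taking the avoidance input to be the constant $\bar u$.

*Part 2: A signed loop.* Fix $\lambda'\in(\lambda,M(\alpha))$, and take $\gamma,\mu,\rho$ from Lemma 3 for $\lambda'$. Choose $L\ge2$ with $\rho^{(L-1)/2}\le e^{-\lambda'}$. For a small $d_0>0$, put

$$d=\ell-2d_0,\qquad\tau_1=\lfloor(\ell-4d_0-2R_f)/v\rfloor-1,\qquad n_0=\tau_1^2.$$

We take $d_0$ so small that $\lim_{v\to0}\lambda'\tau_1/\tau>\lambda$. Apply Lemma 3 with $\tau_1$ and $\eta=(1-\mu^2)/8$.

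Regard $g$ as a power series and let $f=1-1/g$. The Neumann series gives

$$f_l=0\quad(l\le2L),\qquad\sum_l|f_l|\mu^{-l}\le2\eta.$$

Let $\bar f$ be $f$ truncated at degree $2n_0$, and let $\bar g=1/(1-\bar f)$. Since $g-\bar g=g\bar g(f-\bar f)$, we have $\sum_l|g_l-\bar g_l|\le\mu^{2n_0}$.

Define a matrix $P$ on the sites $m=1-n_0,\dots,n_0$ by the following nonzero entries:

- *Forward links:* $P_{m,m+1}=1$ for $m\le L$, and $P_{m,m+1}=\mu^2$ for $L<m<n_0$.
- *Return links:* $P_{m,1-m}=f_{2m}\mu^{-2(m-L-1)}$ and $P_{m,2-m}=f_{2m-1}\mu^{-2(m-L-1)}$ for $L<m\le n_0$.

Let $\bar P$ equal $P$ on forward links, $2|P|$ on return links, and zero elsewhere. Its row sums are at most $1$, because $\mu^2+4\eta\le1$.

Call a site $m$ *near* if $|m|<L$. Every cycle passes through all near sites, and the first-return loop of length $l$ has weight $\bar f_l$. Hence $(P^l)_{mm'}=\bar g_{l+m-m'}$ for near $m,m'$. For $A=\alpha I+\gamma P$ and large $\tau$, (3) therefore gives

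$$|(A^k)_{mm'}|\le Ce^{-\lambda'\tau_1}\rho^k\quad(m,m'\text{ near},\ k\ge\tau_1),\qquad\|A^k\|_\infty\le\rho^k\quad(k\ge0).\tag{14}$$

*Part 3: A formation with nonnegative weights.* Place site $m\ge1$ at $((m-1)d,d)$ and site $m\le0$ at $(-md,0)$. Within distance $d_0$ of each site, put a *triple* of robots and one *anchor* robot. Thus $n=8n_0$.

Let $J=\mathbf 1\mathbf 1^{\mathsf T}/3$ and $H=I_3-J$. Between triples, define the blocks

$$W_{mm}=\alpha I_3,\qquad W_{mm'}=\beta\bar P_{mm'}J+\gamma P_{mm'}H\quad(m\ne m').$$

These are nonnegative. A forward block is a positive multiple of $\gamma I_3+(\beta-\gamma)J$. A return block has entries at least $\frac23(\beta-\gamma)|P_{mm'}|$.

Each robot in a triple gives its remaining weight to the anchor of its site. Anchor $m<n_0$ gives weight $\alpha$ to itself and $\beta$ to anchor $m+1$. Anchor $n_0$ is the leader. The stated properties of connectivity, degree and link length follow.

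Let $\mathcal V_F$ consist of triples $0$ and $1$, with the target in triple $0$. Take $Q=qI$ on $\mathcal V_F$ and zero elsewhere. In the active scenario, any $q\in[0,1]$ may be used.

Let $O_\phi$ rotate the three coordinates of triple $0$ by the angle $\phi$ about $\mathbf 1$, and fix all other coordinates. Put $W_\phi=O_\phi WO_\phi^{\mathsf T}$. Only the blocks $(-1,0)$ and $(0,1)$ change, and the row sums are preserved. The matrix $W_\phi$ is nonnegative for $0\le\phi\le\phi_0=(\beta-\gamma)/3$. It is also nonnegative for $\phi=2\pi/3$, where $O_\phi$ is a permutation. The target rows satisfy

$$\|w_\phi-w\|=2\gamma\sqrt{2/3}\,\sin(\phi/2).$$

Take $\phi=12\epsilon/\gamma$ if this is at most $\phi_0$, and $\phi=2\pi/3$ otherwise. Since $\gamma\ge\beta/2$ and $\epsilon<\beta/10$, in both cases

$$\|w_\phi-w\|\ge6\epsilon,\qquad\phi\le C\epsilon.\tag{15}$$

It remains to check cohesion without excitation. In either model,

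$$\operatorname{Var}z^j_k\le\sum_t\sum_{l\in\mathcal V_F}(W^t)_{jl}.$$

The right side is the expected time that the associated Markov chain spends in $\mathcal V_F$. A visit to a triple lasts $1/\beta$ steps on average. The probability of returning to triple $0$, or to triple $1$, is $2\sum_l|\bar f_l|\le1/2$. The variance is thus at most $4/\beta$, and $S_0^2=\ell^2+16/\beta$ suffices.

*Part 4: The visible differences.* The block of $W^k$ between triples $m,m'$ is a multiple of $J$ plus $(A^k)_{mm'}H$. The state covariance between triple $m$ at time $t+k$ and triple $m'$ at time $t$ is a multiple of $J$ plus

$$q\sum_{s<t}\ \sum_{j\in\{0,1\}}(A^{k+s})_{mj}(A^s)_{m'j}\;H.\tag{16}$$

Blocks between a triple and an anchor have equal entries.

Both noise laws are invariant under $O_\phi$. So the responses and covariances of $W_\phi$ are obtained by conjugating with $O_\phi$. The rotation commutes with $J$ and $H$, so the $(0,0)$ blocks do not change. The only changes are in blocks between triple $0$ and a triple $m\ne0$. Each change is at most $\phi$ times the modulus of the coefficient of $H$.

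Consider a visible entry of such a block, at time lag $k$.

- If $m$ is near, then $k\ge\tau_1+1$. By (14) and (16), the coefficient of $H$ is at most $Ce^{-\lambda'\tau_1}\rho^k$ in modulus.
- Otherwise the two sites are at least $(L-1)d$ apart, so $k\ge(L-1)(\tau_1+1)$. The modulus is then at most $C\rho^k\le Ce^{-\lambda'\tau_1}\rho^{k/2}$.

Summing over robots and lags gives $\Delta\le Cn\epsilon e^{-\lambda'\tau_1}$.

Suppose an estimator has mean-square error at most $\epsilon^2$ in both models. By (15), the test that selects the nearer row errs with probability at most $1/9$ in each. Hence $\mathrm{TV}\ge7/9$, and (13) gives

$$T+1\ge c\,n^{-3}\epsilon^{-2}e^{2\lambda'\tau_1}.$$

Since $n=O(\tau^2)$ and $\lim\lambda'\tau_1/\tau>\lambda$, the theorem follows. ∎

### G. Proof of Theorem 4

Place robots $1,2$ close to one point and robots $3,4$ close to another. Since $\tau\ge3$ means $\ell>2R_f+2v$, we can keep the diameter at most $\ell$ while all distances between the two pairs exceed $2R_f+2v$. Let $i=1$, $\mathcal V_F=\mathcal V$, $Q=qI$ and

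$$W=\begin{bmatrix}\alpha&\alpha&1-2\alpha&0\\\alpha&\alpha&0&1-2\alpha\\0&0&1/2&1/2\\0&0&1/2&1/2\end{bmatrix}.$$

Obtain $W'$ by exchanging the labels $1$ and $2$ in $W$, keeping the positions fixed. The target follows robot $3$ in one model and robot $4$ in the other. Choose $z_0$ and the formation inputs as in Appendix F.

The within-pair differences evolve with the matrix

$$A=\begin{bmatrix}0&1-2\alpha\\0&0\end{bmatrix},\qquad A^2=0.$$

The difference of the two pair averages is an autoregression with coefficient $2\alpha<1$. Cohesion therefore holds with some $S_0(\alpha,\ell)$.

As in Part 4 of Appendix F, the models differ only in the responses and covariances between the two within-pair differences. At lag $k$, these are entries of $A^{k-1}$ and the coefficients in (16). They vanish for $k\ge3$, and no smaller lag between the pairs is visible. Thus $\Delta=0$, and by (13) the laws of the data coincide.

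Finally, $\|w-w'\|=\sqrt2(1-2\alpha)$. Every estimator therefore has mean-square error at least $(1-2\alpha)^2/2$ in one of the two models. ∎
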